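# A Sharp Two-Thirds Law for Optimal Stopping from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a discounted optimal stopping problem on a finite irreducible Markov chain can be solved from the rewards and basis function values seen along one trajectory. Suppose that the basis fits the value function with root mean square error $\epsilon$. Suppose also that waiting one step never costs more than $(1-\alpha)M$, where $\alpha$ is the discount factor and $M$ is known. Among algorithms that are consistent when $\epsilon=0$, the best possible guarantee on the limiting error is exactly $\sqrt{\epsilon^2+\Delta^2}$, where $\Delta^3=\epsilon^2(M-\Delta)$. For small $\epsilon$ this is of order $\epsilon^{2/3}$, so no bound linear in $\epsilon$ can hold. For bases that fit the $Q$–function, the same expression is the best continuous bound that does not involve $\alpha$. The algorithm that attains it takes time exponential in the number of basis functions. For orthonormal bases, a temporal-difference method attains the exponent $2/3$ in polynomially many iterations, with a constant that depends on $\alpha$ and on the size of the basis.

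## 1 INTRODUCTION

An optimal stopping problem can be solved through either of two functions. The value function $J^*$ gives the best expected reward from a state. The $Q$–function $Q^*$ gives the best expected reward when one must first continue for a step. For large state spaces, one of them is fitted by a linear combination of basis functions, and the weights are found by simulation.

Tsitsiklis and Van Roy (1997) fit $Q^*$. They show that a form of $Q$–learning, run along a single trajectory, converges to an approximation with error at most $\epsilon_Q/(1-\alpha)$. Here $\epsilon_Q$ is the distance from $Q^*$ to the span of the basis. Tsitsiklis and Van Roy (1999) sharpen this to $\epsilon_Q/\sqrt{1-\alpha^2}$. Yu and Bertsekas (2007) compute the same limit by least squares, Van Roy (2010) studies the resulting stopping times, and Bhandari, Russo, and Singal (2018) give rates of convergence.

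This theory leaves two questions. The first is whether a basis that fits $J^*$ would do equally well. If conditional expectations can be computed, it would: the Bellman operator for $J^*$ is a contraction in the same norm, and the same argument applies (see, e.g., Lagoudakis and Parr, 2002). But that operator has an expectation inside a maximum, which a trajectory does not supply. Value functions can still be learned, for example by penalty methods (Dai, Sun, Xu, and Zhou, 2024), but we know of no result on the best accuracy that any such method can have. The second question is whether the error must grow as $\alpha\to1$, which is the regime of frequent stopping opportunities.

For the evaluation of a fixed policy, optimal error bounds are due to Mou, Pananjady, and Wainwright (2020) and to Amortila, Jiang, and Szepesvári (2023). Their bounds are linear in the approximation error, and the issue is the size of the factor. From the latter paper we borrow the device of two problems that generate the same data, one of which is fitted exactly. The cost of missing information in optimal stopping has been bounded in terms of causal transport by Acciaio, Backhoff-Veraguas, and Zalashko (2020).

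This paper answers both questions with one cubic equation. When the basis fits $J^*$, the optimal bound is not linear in the approximation error, for any discount factor, and we find it exactly. When the basis fits $Q^*$, we replace $\epsilon_Q/\sqrt{1-\alpha^2}$ by a bound that depends on a waiting cost parameter $M$ and stays finite as $\alpha\to1$. This bound is optimal in that limit. The root of the cubic is also the exact worst-case loss of the best stopping rule that sees only rewards and basis functions.

## 2 OPTIMAL STOPPING PROBLEMS

Let $x_0,x_1,\ldots$ be an irreducible Markov chain on a finite set, with transition matrix $P$ and invariant distribution $\pi$. Continuing at $x$ earns $g(x)$, stopping earns $G(x)$, and rewards are discounted by $\alpha\in(0,1)$. The value function and the $Q$–function are the unique solution of

$$J^*=\max(G,Q^*),\qquad Q^*=g+\alpha PJ^*.$$

Define the *premium* $\psi=J^*-G$ and the *waiting cost* $a=J^*-Q^*$. They satisfy

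$$\psi\ge0,\qquad a\ge0,\qquad a\psi=0,\qquad J^*=g+a+\alpha PJ^*. \tag{1}$$

We assume that a number $M>0$ is known for which

$$a(x)\le(1-\alpha)M\quad\text{for all }x. \tag{2}$$

Since $J^*\ge G$, it is enough that $G-g-\alpha PG\le(1-\alpha)M$.

The scaling in (2) is the natural one for frequent stopping opportunities. Suppose that a continuous-time chain with generator $\mathcal L$ and discount rate $\theta$ is sampled with period $h$, and that $g=0$. Then

$$G-\alpha PG=\int_0^h e^{-\theta s}e^{s\mathcal L}(\theta G-\mathcal LG)\,ds,$$

so any positive $M\ge\max_x(G-\mathcal LG/\theta)(x)$ serves for every $h$.

The *loss* of a stopping time $\tau$ is $E[J^*(x_0)]$ minus its expected reward, where $x_0$ has distribution $\pi$. By (1) and optional stopping, the loss equals

$$E\Big[\sum_{t<\tau}\alpha^ta(x_t)+\alpha^\tau\psi(x_\tau)\Big]. \tag{3}$$

For $\epsilon\ge0$, let $\Delta(\epsilon)$ be the unique solution in $[0,M)$ of

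$$\Delta^3=\epsilon^2(M-\Delta). \tag{4}$$

This function is continuous and increasing. It satisfies $\Delta(\epsilon)\le(M\epsilon^2)^{1/3}$, and the ratio of the two sides tends to 1 as $\epsilon/M\to0$.

## 3 APPROXIMATING THE VALUE FUNCTION

### 3.1 LINEAR APPROXIMATORS AND OBSERVATIONS

Let $\phi(x)\in\Re^K$ list the values of $K$ basis functions, and let $\Phi$ be the matrix with rows $\phi(x)'$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L^2(\pi)$, and $\Pi$ for the orthogonal projection of $L^2(\pi)$ onto the span of the basis. The quality of the basis is measured by

$$\epsilon_J=\|J^*-\Pi J^*\|,\qquad \epsilon_Q=\|Q^*-\Pi Q^*\|,\qquad \epsilon=\inf_r\|J^*-\max(\Phi r,G)\|.$$

Taking the maximum with $G$ is nonexpansive and sends both $J^*$ and $Q^*$ to $J^*$. Hence $\epsilon\le\min(\epsilon_J,\epsilon_Q)$.

The *observation* at time $t$ is $(\phi(x_t),g(x_t),G(x_t))$. An algorithm or stopping rule is *observation-based* if it depends on the trajectory only through the observations. It may randomize and use unlimited memory and computation. An algorithm is given $\alpha$ and $M$, but not $P$. The method of Tsitsiklis and Van Roy is observation-based, as are its least-squares and multi-step variants.

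### 3.2 THE APPROXIMATION ALGORITHM

Divide all rewards by $M$, so that $M=1$. The algorithm uses $x_0,\ldots,x_{T+1}$ to estimate the regression of the unobserved numbers $J^*(x_t)$, $1\le t\le T$, on vectors $\varphi_t$. We will take either $\varphi_t=\phi(x_t)$ or $\varphi_t=\phi(x_{t-1})$. Write

$$\|b\|_T^2=\frac1T\sum_{t=1}^T(\varphi_t'b)^2 .$$

The algorithm compares finitely many hypotheses in pairs, a standard design in statistics (see Birgé, 2006). Its parameters are a radius $R\ge1$ and an accuracy $\eta$, with $1/\eta$ a positive integer.

**Hypotheses.** Fix a net of mesh $\nu=\eta^3/(32R)$ in the ball $\{|r|\le R\}$, with at most $(3R/\nu)^K$ points. A hypothesis is a triple $H=(r,b,p)$, with $r$ and $b$ in the net and $p\in\{\eta,2\eta,\ldots,1\}$. Informally, it asserts that $b$ is the regression vector and that $\max(\Phi r,G)$ has mean square error at most $p^3/(1-p)$. Associate with $H$ the quantities

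$$\kappa=p\big(\tfrac32-p\big),\qquad \lambda=\frac{(1-p)^2}{\kappa},\qquad \rho=\frac{(1-p)p^3}{\kappa},$$

$$u_t=(\phi(x_t)'r-G(x_t))^+,\qquad v_t=\varphi_t'b-G(x_t).$$

The set of candidate values for $(\psi,a)$ is

$$\mathcal A=\{(y,c):0\le y\le2R,\ 0\le c\le1-\alpha,\ yc=0\}.$$

For real $w,w_-,h$, define

$$\ell_t^H(w,w_-,h)=\min_{(y,c)\in\mathcal A}\Big\{(w-\alpha w_-)y-wc+\lambda(y-u_t)^2-\rho-2h(y-v_t)\Big\}.$$

**Comparisons.** Let $\bar H$ be a second hypothesis, whose quantities carry bars. Put $h_t=\varphi_t'(b-\bar b)$ and

$$\chi(z)=\frac1{1-\alpha}\Big(\frac{(z^+)^2}{\kappa}-\frac{(z^-)^2}{\bar\kappa}\Big),\qquad V(w)=\int_0^w\chi^{-1}(s)\,ds,$$

where $z^\pm=\max(\pm z,0)$. The function $V$ is nonnegative and strictly convex. Starting from $w_0=0$, let $w_t$ be the unique maximizer over $[\chi(-2R),\chi(2R)]$ of

$$\ell_t^H(w,w_{t-1},h_t)+\ell_t^{\bar H}(-w,-w_{t-1},-h_t)-\alpha V(w). \tag{5}$$

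The scalar $w_t$ acts as a nonlinear eligibility trace. With $d_t=g(x_t)+\alpha G(x_{t+1})-G(x_t)$, the evidence against $H$ is

$$S(H,\bar H)=\frac1T\sum_{t=1}^T\Big(\ell_t^H(w_t,w_{t-1},h_t)-w_td_t\Big).$$

**Output.** A hypothesis $H$ *survives* if $S(H,\bar H)\le\eta^2$ for every $\bar H$. The output $\hat b$ minimizes

$$\max_{(r,b,p)\text{ surviving}}\big(\|\hat b-b\|_T^2-p^2\big)$$

over the ball of radius $R$. If nothing survives, the output is zero.

For limiting statements we take $R=1/\eta=\lceil\log(T+2)\rceil$. Let $r_T^J$ be the output for $\varphi_t=\phi(x_t)$. Let $r_T^Q$ be $\alpha$ times the output for $\varphi_t=\phi(x_{t-1})$, plus the least-squares coefficient of $g(x_t)$ on $\phi(x_t)$. Both are converted back to the original units.

### 3.3 MAIN THEOREMS

To state a finite-sample bound, let $b^\circ$ minimize $\sum_{t=1}^T(J^*(x_t)-\varphi_t'b)^2$ over $|b|\le R$, and let

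$$\epsilon_T^2=\min_{|r|\le R}\frac1T\sum_{t=1}^T\Big(J^*(x_t)-\max(\phi(x_t)'r,G(x_t))\Big)^2 .$$

**Theorem 1** *Assume that:*

*(i) The chain is finite and irreducible.*

*(ii) The basis functions are linearly independent and scaled so that $|\phi(x)|\le1$.*

*(iii) The waiting cost satisfies (2).*

*Then:*

*(a) With probability 1,*

$$\limsup_{T\to\infty}\|\Phi r_T^J-\Pi J^*\|\le\Delta(\epsilon),\qquad \limsup_{T\to\infty}\|\Phi r_T^Q-\Pi Q^*\|\le\alpha\Delta(\epsilon).$$

*(b) Let $M=1$, let $|J^*|$ and $|G|$ be at most $R$, and let $\delta\in(0,1)$. There is an absolute constant $C$ such that, if*

$$T\ge\frac{CR^6}{(1-\alpha)^2\eta^6}\Big(K\log\frac{2R}{\eta}+\log\frac1\delta\Big),$$

*then $\|\hat b-b^\circ\|_T\le\Delta(\epsilon_T)+3\eta$ with probability at least $1-\delta$.*

*(c) There exists an observation-based stopping rule with loss at most $\Delta(\epsilon)$.*

Part (b) is stated in the empirical norm, and it involves neither the number of states nor a mixing time. The next theorem shows that the three bounds in (a) and (c) are attained together, for all values of the parameters.

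**Theorem 2** *Fix $\alpha\in(0,1)$, $M>0$, and $\epsilon_0>0$, and let $\Delta=\Delta(\epsilon_0)$. There are two problems, A and B, with four states and two basis functions, that satisfy (i)–(iii) and differ only in $P$. When started in steady state, they have the following properties.*

*(a) In A, the functions $J^*$ and $Q^*$ coincide and lie in the span of the basis. In B,*

$$\epsilon=\epsilon_J=\epsilon_0,\qquad \epsilon_Q=\Big(1+(1-\alpha)\frac{M-\Delta}{\Delta}\Big)\epsilon_0 .$$

*(b) Suppose that the output $\Phi r_T$ of an observation-based algorithm converges to $J^*$ with probability 1 in A. Then, with probability 1 in B,*

$$\|\Phi r_T-\Pi J^*\|\to\Delta,\qquad \|\Phi r_T-\Pi Q^*\|\to\alpha\Delta .$$

*(c) In B, every observation-based stopping rule has loss $\Delta$.*

By the Pythagorean theorem, the limiting error of $\Phi r_T^J$ as an approximation to $J^*$ is at most

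$$\sqrt{\epsilon_J^2+\Delta(\epsilon_J)^2}.$$

No observation-based algorithm that is consistent at $\epsilon_J=0$ has a smaller guarantee at any value of $\epsilon_J$. In particular, no bound of the form $C(\alpha,M,K)\,\epsilon_J$ holds for $K=2$.

The limiting error of $\Phi r_T^Q$ as an approximation to $Q^*$ is at most

$$\sqrt{\epsilon_Q^2+\alpha^2\Delta(\epsilon_Q)^2}. \tag{6}$$

This is smaller than $\epsilon_Q/\sqrt{1-\alpha^2}$ whenever $\epsilon_Q>M(1-\alpha^2)^{3/2}$. Conversely, fix $M$ and suppose that an observation-based algorithm guarantees limiting error $F(\epsilon_Q)$ for every $\alpha$, where $F$ is continuous and $F(0)=0$. Letting $\alpha\to1$ in Theorem 2 gives $F(\epsilon_0)^2\ge\epsilon_0^2+\Delta(\epsilon_0)^2$.

$Q$–learning itself obeys no bound like (6), because of a known weakness of one-step temporal differences (Bertsekas, 1995). For example, take a deterministic cycle of length $n\ge5$, with $\alpha=\cos(2\pi/n)$ and $\phi(x)=\cos(2\pi x/n)$. Let $G$ be very negative, and choose $g$ so that $Q^*(x)=\sin(2\pi x/n)$. Then $a=0$, so (2) holds for every $M$. Yet the limit of $Q$–learning is $r=-\alpha/\sqrt{1-\alpha^2}$, whose error is $\epsilon_Q/\sqrt{1-\alpha^2}$.

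### 3.4 PROOF OF THE LOWER BOUND

Put $p=\Delta/M$ and

$$f_0=-(1-\alpha)M,\qquad f_1=\frac{\Delta}{1-p},\qquad m_i=\frac{f_i}{\alpha}-\Delta .$$

Since $pf_0+(1-p)f_1=\alpha\Delta$, we have $pm_0+(1-p)m_1=0$. Choose $L>\max(|m_0|,|m_1|)$. For $\epsilon_0\le M/2$ one can take $L=2M/\alpha$, so the rewards below stay bounded as $\epsilon_0\to0$.

A state is a pair $(s,i)$, with a reward $s\in\{-L,L\}$ and a type $i\in\{0,1\}$. Let $g=G=s$, and let the basis functions be scaled copies of $1$ and $s$. The next type is 0 with probability $p$, independently of everything else. From state $(s,i)$, the next reward has mean $0$ in problem A and mean $m_i$ in problem B. All transition probabilities are positive.

In both problems, the pairs $(i_t,s_{t+1})$ are independent and identically distributed, and $s_{t+1}$ has mean zero. Hence $s$ and $i$ are independent under $\pi$, and the sequence $s_0,s_1,\ldots$ consists of independent fair signs times $L$. The observations therefore have the same law in A and B.

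In A, the Bellman equations are solved by $J^*=Q^*=s$. In B, they are solved by

$$J^*=s+f_i^+,\qquad Q^*=s+f_i .$$

Indeed, $f_i^+$ has mean $(1-p)f_1=\Delta$, so $g+\alpha PJ^*=s+\alpha(m_i+\Delta)=s+f_i$. The waiting cost is $(1-\alpha)M$ at type 0 and zero at type 1, which gives (2).

The basis spans all functions of $s$. Thus, in B, $\Pi J^*=s+\Delta$ and $\Pi Q^*=s+\alpha\Delta$. Every $\max(\Phi r,G)$ is also a function of $s$, so

$$\epsilon^2=\epsilon_J^2=p(1-p)f_1^2=\frac{\Delta^3}{M-\Delta}=\epsilon_0^2,\qquad \epsilon_Q=\frac{f_1-f_0}{f_1}\,\epsilon_0 .$$

This proves (a). An output that converges to $s$ in A also does so in B, which proves (b). Finally, a rule $\tau$ collects $\sum_{t\le\tau}\alpha^ts_t$. This has mean zero if $\tau$ is observation-based, while $E[J^*(x_0)]=\Delta$ in B. This proves (c). ∎

### 3.5 PROOF OF THE UPPER BOUND

The cubic equation comes from one inequality. It says that a waiting cost can be hidden behind a positive average premium only if the premium has some variance.

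**Lemma 1** *Let $(y,c)$ be a bounded random pair with $y\ge0$, $0\le c\le(1-\alpha)M$, and $yc=0$. For $0\le z\le E[y]$ and $p\in[0,1]$,*

$$z^2E[c]\le(1-\alpha)M\big((1-p)^2\,\mathrm{Var}(y)+p^2z^2\big).$$

*Proof.* Let $Y=pz-(1-p)(y-E[y])$. If $c>0$, then $y=0$ and so $Y\ge z$. Hence $z^2c\le(1-\alpha)MY^2$, and we take expectations. ∎

We abbreviate $\psi(x_t)$ and $a(x_t)$ to $\psi_t$ and $a_t$, and begin with the shortest part of Theorem 1.

**Proof of part (c).** Let $E_t$ denote expectation given the observations up to time $t$. By contraction, the equations

$$z_t=\min\big(E_t[\psi_t],\ E_t[a_t]+\alpha E_t[z_{t+1}]\big)$$

have a unique bounded solution, and it is nonnegative. Stop at the first $t$ with $z_t=E_t[\psi_t]$. Iterating the equations and using (3) shows that the loss is $E[z_0]$.

Let $Z=\sup_t(E[z_t^3])^{1/3}$. The expected conditional variance of $\psi_t$ is at most $\epsilon^2$, because $(\phi(x_t)'r-G(x_t))^+$ is observed for every $r$. Multiply the inequality $z_t\le E_t[a_t]+\alpha E_t[z_{t+1}]$ by $z_t^2$. Lemma 1, applied conditionally, and Hölder's inequality give

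$$E[z_t^3]\le(1-\alpha)M\big((1-p)^2\epsilon^2+p^2Z^2\big)+\alpha Z^3 .$$

Take the supremum over $t$. The factor $1-\alpha$ cancels, leaving

$$Z^3\le M\big((1-p)^2\epsilon^2+p^2Z^2\big).$$

If $Z>0$, the choice $p=\epsilon^2/(\epsilon^2+Z^2)$ yields $Z^3\le\epsilon^2(M-Z)$. Therefore $E[z_0]\le Z\le\Delta(\epsilon)$. ∎

For the rest of this subsection, $M=1$. We use the minimax theorem in the following form (Sion, 1958). Suppose that a function on a product of two compact convex sets is continuous and concave in its first argument, and continuous and convex in its second. Then the maximum over the first and the minimum over the second can be interchanged.

The next lemma shows that hypotheses that are far apart cannot both survive. Its step-by-step use of minimax is borrowed from online learning (Rakhlin, Shamir, and Sridharan, 2012).

**Lemma 2** *On every trajectory, and for all hypotheses $H$ and $\bar H$,*

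$$S(H,\bar H)+S(\bar H,H)\ge\|b-\bar b\|_T^2-p^2-\bar p^2 .$$

*Proof.* For $z\ge0$ we have $z^3\ge\frac32pz^2-\frac12p^3$, which can be written as

$$z^3-p^2z^2\ge(1-p)p^3+\kappa(z^2-p^2).$$

Combining this with Lemma 1, for any random $(y,c)\in\mathcal A$ and any $0\le z\le E[y]$,

$$\lambda\,\mathrm{Var}(y)-\rho+\frac{z^2}{\kappa}\Big(z-\frac{E[c]}{1-\alpha}\Big)\ge z^2-p^2. \tag{7}$$

We claim that the maximum of (5) is at least $h_t^2-p^2-\bar p^2-\alpha V(w_{t-1})$. The two minima in (5) can be taken over probability distributions of $(y,c,\bar y,\bar c)$ on $\mathcal A^2$. By the minimax theorem, we may fix such a distribution first and then choose $w$. Let $z=E[y]-E[\bar y]$ and choose $w=\chi(z)$. Since $v_t-\bar v_t=h_t$, the expected objective is at least

$$(w-\alpha w_{t-1})z-\alpha V(w)-wE[c-\bar c]+\lambda\,\mathrm{Var}(y)-\rho+\bar\lambda\,\mathrm{Var}(\bar y)-\bar\rho-2h_t(z-h_t).$$

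As $V$ is convex and $V'(w)=z$,

$$(w-\alpha w_{t-1})z-\alpha V(w)\ge(1-\alpha)wz-\alpha V(w_{t-1}).$$

As $c$ and $\bar c$ are nonnegative,

$$(1-\alpha)wz-wE[c-\bar c]\ge\frac{(z^+)^2}{\kappa}\Big(z^+-\frac{E[c]}{1-\alpha}\Big)+\frac{(z^-)^2}{\bar\kappa}\Big(z^--\frac{E[\bar c]}{1-\alpha}\Big).$$

We have $z^+\le E[y]$ and $z^-\le E[\bar y]$, so (7) applies to both hypotheses. The expected objective is thus at least

$$z^2-2h_t(z-h_t)-p^2-\bar p^2-\alpha V(w_{t-1}).$$

The first two terms equal $(z-h_t)^2+h_t^2$, and the claim follows.

Exchanging $H$ and $\bar H$ changes the signs of $h_t$ and $w_t$. The terms $w_td_t$ therefore cancel in $S(H,\bar H)+S(\bar H,H)$. By the claim, what remains at time $t$ is at least

$$h_t^2-p^2-\bar p^2+\alpha V(w_t)-\alpha V(w_{t-1}).$$

Average over $t$, and use $V(w_T)\ge0=V(w_0)$. ∎

**Lemma 3** *Under the conditions of Theorem 1(b), with probability at least $1-\delta$, some surviving hypothesis has $|b-b^\circ|\le\nu$ and $p\le\Delta(\epsilon_T)+\eta$.*

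*Proof.* Let $\zeta_{t+1}=\alpha\big(J^*(x_{t+1})-(PJ^*)(x_t)\big)$. These are martingale differences bounded by $2R$. By (1),

$$d_t=\psi_t-a_t-\alpha\psi_{t+1}+\zeta_{t+1}.$$

Substitute $(y,c)=(\psi_t,a_t)\in\mathcal A$ in the definition of $\ell_t^H$ and sum by parts. For all $H$ and $\bar H$, we get

$$S(H,\bar H)\le\frac1T\sum_{t=1}^T\Big(\lambda(\psi_t-u_t)^2-\rho-2h_t(\psi_t-v_t)\Big)+\frac1T\Big(\alpha w_T\psi_{T+1}-\sum_{t=1}^Tw_t\zeta_{t+1}\Big). \tag{8}$$

Consider the second term. For a fixed pair of hypotheses, $w_t$ is a function of $x_0,\ldots,x_t$. Since $\kappa$ and $\bar\kappa$ are at least $\eta/2$, we have $|w_t|\le W=8R^2/((1-\alpha)\eta)$. The number of hypotheses is at most $N=\eta^{-1}(96R^2/\eta^3)^{2K}$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta$, the second term is at most

$$\frac{2RW}{T}+2RW\sqrt{\frac{2\log(N^2/\delta)}{T}}$$

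for all pairs at once. For a suitable $C$, this is at most $\eta^2/2$.

Now consider the first term. Let $r^\circ$ attain $\epsilon_T$, and let $p$ be the smallest grid point that is at least $\Delta(\epsilon_T)$. Then $(1-p)\epsilon_T^2\le p^3$, so $\lambda\epsilon_T^2\le\rho$. The optimality of $b^\circ$ over the ball gives

$$\sum_{t=1}^T\varphi_t'(b^\circ-\bar b)\,\big(J^*(x_t)-\varphi_t'b^\circ\big)\ge0\quad\text{whenever }|\bar b|\le R.$$

Since $\psi_t-v_t=J^*(x_t)-\varphi_t'b$, the first term of (8) is nonpositive at $(r^\circ,b^\circ,p)$, for every $\bar H$. Rounding $r^\circ$ and $b^\circ$ to the net raises it by at most

$$4R\lambda\nu+8R\nu\le16R\nu/\eta=\eta^2/2.$$

The rounded hypothesis therefore survives. ∎

**Proof of part (b).** We use the averaging argument behind the extension theorem of Kirszbraun (1934). Let $\mu$ be a distribution on the survivors, and let $b_\mu=E_\mu[b]$. Draw $H$ and $\bar H$ independently from $\mu$. By Lemma 2,

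$$E_\mu\|b_\mu-b\|_T^2=\tfrac12E\|b-\bar b\|_T^2\le E_\mu[p^2]+\eta^2 .$$

This holds for every $\mu$. By the minimax theorem, the output satisfies $\|\hat b-b\|_T^2\le p^2+\eta^2$ for every survivor. Applying this to the survivor of Lemma 3,

$$\|\hat b-b^\circ\|_T\le p+\eta+\nu\le\Delta(\epsilon_T)+3\eta .\qquad∎$$

**Proof of part (a).** Take $\delta=T^{-2}$. The conditions of (b) hold for all large $T$, so by the Borel–Cantelli lemma its conclusion holds for all large $T$, with probability 1.

The empirical frequencies of states and transitions converge to their steady-state values. Hence $\limsup_T\epsilon_T\le\epsilon$, and the empirical Gram matrix converges to the nonsingular steady-state one. Moreover, $\Phi b^\circ$ converges to $\Pi J^*$ when $\varphi_t=\phi(x_t)$, and to $\Pi PJ^*$ when $\varphi_t=\phi(x_{t-1})$. The least-squares fit of $g$ converges to $\Pi g$. Since $\Pi Q^*=\Pi g+\alpha\Pi PJ^*$, both bounds follow. ∎

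### 3.6 STRONGER FORMS OF SIMULATION

We consider two ways of giving the algorithm more information, one at a time.

**Seeing the state does not help before about $\sqrt n$ steps,** where $n$ is the number of states. In Section 3.4, suppose that $p$ is rational, and choose $N$ with $pN$ an integer. Replace the type by a visible label, drawn uniformly from $\{1,\ldots,N\}$ at each step, so that $n=2N$. A label has type 0 if it belongs to an unknown set $\mathcal B$ of size $pN$. The approximation errors are unchanged.

Choose $\mathcal B$ uniformly at random. The first $T$ labels are distinct except with probability $T^2/(2N)$. Given distinct labels, their types are a sample without replacement, which is within $T^2/(2N)$ of an independent sample in total variation. With independent types, the rewards are fair signs independent of the labels, as in A.

The laws of the first $T$ states in A and B are thus within $T^2/N$. Suppose that an algorithm using these states has error at most $\eta$ in A with probability $q$. Then, for some $\mathcal B$, its distance from $\Pi J^*$ in B is at least $\Delta-\eta$ with probability at least $q-T^2/N$.

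**A fixed number of successors does not improve the exponent.** Fix $\alpha$, $M$, and $k$. Suppose that the algorithm receives the observations on a tree in which each state has $k$ independent successors.

Modify Section 3.4 so that the type is the mean $m$ of the next reward. Take $L=k+1$ and $m\in\{\theta,0,-1,\ldots,-k\}$, where $\theta>0$ is small. The divided-difference weights

$$c_m=\prod_{m'\ne m}(m-m')^{-1}$$

annihilate polynomials of degree at most $k$. Their negative and positive parts, once normalized, are two distributions with the same first $k$ moments. Use them as the type distributions of A and B, respectively. The joint law of the $k$ rewards following a state depends only on those moments, so the observed trees have the same law.

Here $c_\theta$ is positive and of order $1/\theta$, $c_0$ is negative, and the other weights are bounded. In A, all types are nonpositive, so $J^*=s$. In B, the type is $\theta$ except with a probability $p=O(\theta)$, and otherwise it is at most $-1$. For small $\theta$, the premium in B is

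$$f=\frac{\alpha\theta}{1-\alpha(1-p)}$$

at type $\theta$, and zero elsewhere. Thus $\epsilon_J^2\le pf^2=O(\theta^3)$, while the two projections $\Pi J^*$ differ by $(1-p)f$, which is of order $\theta$. Scaling the rewards by $(1-\alpha)M/k$ gives (2). An algorithm that is consistent in A therefore has error at least a constant times $\epsilon_J^{2/3}$ in B.

## 4 A TEMPORAL-DIFFERENCE ALGORITHM

The algorithm of Section 3.2 examines exponentially many hypotheses. We now give a simple iteration with the optimal exponent and a larger constant. In this section the basis is orthonormal in $L^2(\pi)$, in place of condition (ii).

Where the current approximation is safely above $G$, the iteration takes an ordinary temporal-difference step. Elsewhere the temporal difference may contain a waiting cost, so the iteration ignores it and pushes the approximation upward.

Let $\beta=(1-\alpha)/(64\sqrt K)$, $r_0=0$, and $\eta_0\ge\|\Pi J^*\|$. At iteration $k$, define

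$$Z_k(x,y)=\begin{cases}g(x)+\alpha\phi(y)'r_k-\phi(x)'r_k,&\text{if }\phi(x)'r_k>G(x)+\beta\eta_k,\\ \eta_k|\phi(x)|,&\text{otherwise.}\end{cases}$$

Let $s_k$ be the steady-state expectation of $\phi(x_t)Z_k(x_t,x_{t+1})$, and let $\hat s_k$ be an estimate of it. Set

$$L_k=4\sqrt K\,\eta_k+(1-\alpha)M,\qquad \gamma_k=\frac{(1-\alpha)\eta_k^2}{4L_k^2},$$

$$r_{k+1}=r_k+\gamma_k\hat s_k,\qquad \eta_{k+1}^2=\Big(1-\frac{(1-\alpha)\gamma_k}{4}\Big)\eta_k^2 .$$

**Theorem 3** *Assume that:*

*(i) The chain is finite and irreducible, the basis is orthonormal, and (2) holds.*

*(ii) The estimates satisfy $|\hat s_k-s_k|\le(1-\alpha)\eta_k/16$.*

*(iii) The target accuracy $\eta\in(0,\eta_0)$ satisfies $\eta\ge\max\big(\epsilon_J/\beta,\ (4M\epsilon_J^2/\beta)^{1/3}\big)$.*

*Then, at the first $k$ with $\eta_k\le\eta$, we have $\|\Phi r_k-\Pi J^*\|\le\eta$ and*

$$k\le1+32\Big(\frac{4\sqrt K}{1-\alpha}+\frac M\eta\Big)^2\log\frac{\eta_0}{\eta}.$$

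Only finitely many estimates are needed. With probability 1, averages over a sufficiently long trajectory satisfy (ii) for all of them, since transition frequencies converge.

*Proof.* Let $\Phi r^\circ=\Pi J^*$. We show that if $|r_k-r^\circ|\le\eta_k$ and $\eta_k>\eta$, then $|r_{k+1}-r^\circ|\le\eta_{k+1}$. Write

$$f=J^*-\Phi r_k,\qquad \xi=\Pi J^*-J^*,\qquad e=f+\xi=\Phi(r^\circ-r_k),$$

and let $\bar Z(x)$ be the mean of $Z_k(x,y)$ over the successor $y$.

In the first case of the definition of $Z_k$, equation (1) gives $\bar Z=f-\alpha Pf-a$. Completing a square shows that

$$e(f-\alpha Pf)\ge\tfrac12\big(f^2-\alpha^2(Pf)^2-\xi^2\big).$$

If $a>0$, then $J^*=G$, so $e\le\xi-\beta\eta_k\le\xi^2/(4\beta\eta_k)$.

In the second case, $f\ge-\beta\eta_k$, so $e^-\le\beta\eta_k+|\xi|$. Since $|e|\le\eta_k|\phi|$,

$$e\bar Z\ge e^2-2\eta_k|\phi|e^-\ge\tfrac12f^2-\xi^2-2\eta_k|\phi|(\beta\eta_k+|\xi|).$$

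At every state, therefore,

$$e\bar Z\ge\tfrac12\big(f^2-\alpha^2(Pf)^2\big)-\xi^2-\frac{(1-\alpha)M\xi^2}{4\beta\eta_k}-2\eta_k|\phi|(\beta\eta_k+|\xi|).$$

Average with respect to $\pi$. We have $\|Pf\|\le\|f\|$ by Jensen's inequality, $\|f\|\ge|r_k-r^\circ|$ by orthogonality, and $E|\phi|^2=K$. This gives

$$(r^\circ-r_k)'s_k\ge\frac{1-\alpha}2|r_k-r^\circ|^2-\epsilon_J^2-\frac{(1-\alpha)M\epsilon_J^2}{4\beta\eta_k}-2\sqrt K\,\eta_k(\beta\eta_k+\epsilon_J).$$

By (iii), each of the three subtracted terms is at most $(1-\alpha)\eta_k^2/16$. By (ii), replacing $s_k$ with $\hat s_k$ costs no more than that again. Hence

$$(r^\circ-r_k)'\hat s_k\ge\frac{1-\alpha}2|r_k-r^\circ|^2-\frac{1-\alpha}4\eta_k^2 .$$

Also, $|s_k|\le\|\bar Z\|\le2(\eta_k+\epsilon_J)+(1-\alpha)M+\sqrt K\eta_k$, so $|\hat s_k|\le L_k$. Since $\gamma_k\le1$,

$$|r_{k+1}-r^\circ|^2\le\big(1-(1-\alpha)\gamma_k\big)\eta_k^2+\frac{(1-\alpha)\gamma_k}2\eta_k^2+\gamma_k^2L_k^2=\eta_{k+1}^2 .$$

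Finally, while $\eta_k>\eta$, we have $(1-\alpha)\gamma_k/4\ge\frac1{16}\big(4\sqrt K/(1-\alpha)+M/\eta\big)^{-2}$. This gives the bound on the number of iterations. ∎

## 5 CONCLUSION

The choice of the $Q$–function by Tsitsiklis and Van Roy is essential to their linear error bound. With a basis that fits the value function, the best guarantee for consistent observation-based methods has exponent $2/3$, and equation (4) gives it exactly. On the other hand, the growth of their bound as $\alpha\to1$ is avoidable under the waiting cost condition (2), and the same equation gives the best possible replacement.

One computational question remains. For small $\epsilon_J$, the guarantee of Theorem 3 exceeds the optimal one by a factor of order $K^{1/6}(1-\alpha)^{-1/3}$. We do not know whether a polynomial-time algorithm can remove this factor.
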